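# Kernel estimation for stochastic convolutions through exact recovery of jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe continuously on $[0,T]$ a number $N\ge3$ of independent copies of $X(t)=\int_0^ta(t-s)dZ(s)$. The kernel $a$ belongs to $\mathbb L^4([0,T])$, and $Z$ is an unknown centered Lévy process with unit variance, finite fourth moment and nonzero Lévy measure. We construct an estimator of $g=a^2$ and study its $\mathbb L^2$-risk. If $Z$ has no Brownian part and is not compound Poisson, the risk is computed exactly and has order $1/N$, without any smoothness assumption. For these drivers, given a bound on the fourth cumulant, the estimator is exactly minimax for relative loss over kernels whose support contains $0$. When compound Poisson drivers are added, the minimax rate for smoothness $s\le1$ is $N^{-\min(1,2s)}$. If $Z$ has a Brownian part, the data still determine its jumps on an initial interval, up to a common factor. The risk is then $O(1/N)$ on every $[0,T']$ with $T'<T$, and on $[0,T]$ under a Hölder-type condition of arbitrarily small order. The estimator uses a measurable selection, and no algorithm is claimed.

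**Mathematical Subject Classification:** 62G05, 62M09, 60G51, 62C20.

**Keywords and phrases:** Blind deconvolution. Continuous time moving average. Lévy processes. Minimax risk. Stochastic convolution.

## 1. Introduction

This paper is concerned with the stochastic convolution
$$X(t)=\int_0^ta(t-s)\,dZ(s),\qquad t\in[0,T],\tag{1}$$
driven by a centered Lévy process with $\mathbb EZ^2(1)=1$. The horizon $T$ is fixed, and $N$ independent copies $X_1,\dots,X_N$ are observed continuously. We estimate $g=a^2$ in the norm $\|\cdot\|$ of $\mathbb L^2([0,T])$.

Comte and Genon-Catalot studied this problem for Brownian drivers (2021a) and for Lévy drivers (2021b). To our knowledge, Theorem 1 of the second paper is the best published result for drivers with jumps. It assumes that $Z$ has no Brownian part, that it has a Lévy density with finite eighth moment, and that $a\in\mathbb L^8$. Their penalized projection estimator then satisfies
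$$\mathbb E\|\widetilde g-g\|^2\le\inf_{m^2\le NT}\Big(3\|g-g_m\|^2+4\kappa\,\mathbb EX^4(T)\frac{m^2\log N}{NT}\Big)+C\frac{\log N}N,\tag{2}$$
where $g_m$ is the trigonometric projection of dimension $m$ and $\kappa$ is the penalty constant. For periodic Sobolev regularity $s$, this gives the rate $(\log N/N)^{s/(s+1)}$. They leave the question of optimality open.

Related work mostly treats one stationary path over a growing horizon. Brockwell *et al.* (2013) and Kampf *et al.* (2017) estimate the kernel in that setting, and Belomestny *et al.* (2019) estimate the Lévy measure.

We assume only fourth moments and $a\in\mathbb L^4$. We require $Z$ to have jumps, and we allow it a Brownian part. We construct a single estimator with the following properties.

- If $Z$ has no Brownian part and is not compound Poisson, the whole right-hand side of (2) is replaced by an explicit quantity of order $1/N$. Given a bound on the fourth cumulant, we obtain the exact minimax relative risk for every $N\ge3$, over kernels whose support contains $0$.
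- If $Z$ is compound Poisson, the only additional term is a squared modulus of continuity of $g$ at scale $1/N$. A lower bound shows that such a term is needed.
- If $Z$ has a Brownian part, the risk is $O(1/N)$ away from $T$ for every kernel. The same holds on $[0,T]$ under a weak Hölder-type condition.

In every case, (2) holds up to a constant factor with $m$ in place of $m^2$. The price is that our estimator, unlike the projection estimator, is not given by a numerical procedure.

The main step is to show that three paths determine jumps of their drivers exactly, up to a common factor (and a common shift in the compound Poisson case). This holds for an arbitrary unknown kernel, and on an initial interval it survives the presence of a Brownian part.

Several ingredients are borrowed. Eliminating a common filter by cross-relations between outputs is the method of Xu *et al.* (1995). Exact blind identification from finitely many data was obtained by Gamboa and Gassiat (1996) for autoregressions with finitely valued inputs. Supports with distinct differences are a standard tool in sparse phase retrieval (Ranieri *et al.*, 2013). Obtaining quadratic variation from frequency averages goes back to Wiener; see also Malliavin and Mancino (2009). Averaging an output after the input events is classical (Brillinger, 1975), and so is the Bayes argument for a gamma scale parameter used in the lower bound.

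Section 2 gives the assumptions. Section 3 contains the identification theorem and defines the estimator. Section 4 states the upper and lower bounds, and Section 5 offers concluding remarks. Proofs are in Section 6, and Section 7 states the standard results they use.

## 2. Model and assumptions

Write $Z=\sigma W+J$, where $\sigma\ge0$, $W$ is a Brownian motion, and $J$ is an independent centered Lévy process with Lévy measure $\nu$ and no Brownian part. Throughout, $N\ge3$ and:

**[H1]** $\nu\ne0$ and $\sigma^2+\int x^2\nu(dx)=1$.

**[H2]** $k_4:=\int x^4\nu(dx)<\infty$.

**[H3]** $a\in\mathbb L^4([0,T])$ and $a\neq0$.

The driver is of one of four types, and the type is not assumed known.

- **(CP)** $\sigma=0$, $\nu(\mathbb R)<\infty$, $\int x\,\nu(dx)=0$: compound Poisson.
- **(D)** $\sigma=0$, $\nu(\mathbb R)<\infty$, $\int x\,\nu(dx)\ne0$: finitely many jumps and a drift.
- **(I)** $\sigma=0$, $\nu(\mathbb R)=\infty$: infinite activity.
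- **(G)** $\sigma>0$: jumps and a Brownian part.

We regard $X_i$ as an element of $\mathbb L^2([0,T])$ and denote its driver by $Z_i$. With $f*h(t)=\int_0^tf(t-s)h(s)ds$, the stochastic Fubini theorem gives
$$Y_i(t):=\int_0^tX_i(u)du=a*Z_i(t).$$
For a function $f$ on $[0,T]$, extended by zero to $\mathbb R$, put
$$\tau(f)=\sup\{t\in[0,T]:f=0\text{ a.e. on }[0,t]\},\qquad \omega(f,h)=\sup_{|u|\le h}\|f(\cdot-u)-f\|_{\mathbb L^2(\mathbb R)}.$$
The data depend only on the drivers up to time $L=T-\tau(a)>0$. If $0$ belongs to the support of $a$, then $L=T$.

For odd $m$, $g_m$ is the projection of $g$ on the $T$-periodic trigonometric polynomials of degree at most $(m-1)/2$.

## 3. Estimators based on a factorization of the data

### 3.1. Admissible paths and identification

We first list properties that the drivers have almost surely. We then show that they leave little freedom in writing the data as convolutions.

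For a càdlàg function $f$ on $[0,T]$ with $f(0)=0$, set
$$f^\varepsilon(t)=\sum_{s\le t}\Delta f(s)\mathbf 1_{|\Delta f(s)|>\varepsilon},\qquad \mathcal Lf(p)=e^{-pT}f(T)+p\int_0^Te^{-pt}f(t)dt.$$
Thus $\mathcal Lf$ is the Laplace transform of $df$. Both operations act componentwise on vectors.

Write $\langle F\rangle_R=(2R)^{-1}\int_{-R}^RF(\xi)d\xi$, where $R$ runs through $1,2,4,\dots$. Let $v_x=\int_0^Te^{-2xt}dt$, which has order $1/x$ for $x\ge1$. Let $\mathcal N$ be a vector of two independent centered circular complex Gaussian variables of variance one.

Consider the following properties of a tuple $z=(z_1,\dots,z_N)$ of càdlàg functions with $z(0)=0$. Here $\varsigma\in\{0,1\}$.

**(A)** The jumps are square summable, no two components jump simultaneously, and the set of all jump times is linearly independent over $\mathbb Q$.

**(B$_\varsigma$)** For each $i$, $\sup_R\langle|\mathcal Lz_i(\mathrm i\xi)|^2\rangle_R<\infty$. Moreover, for each pair $f=(z_i,z_j)$ with $i\ne j$, all integers $x,k\ge1$ and all $\phi\in C_c(\mathbb C^2)$,
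$$\lim_{n\to\infty}\limsup_{R\to\infty}\sup_{|u|\le k}\Big|\Big\langle\big[\phi(\mathcal Lf(x+\mathrm i\xi))-\phi_x(\mathcal Lf^{1/n}(x+\mathrm i\xi))\big]e^{-\mathrm iu\xi}\Big\rangle_R\Big|=0,\tag{3}$$
where $\phi_x(m)=\mathbb E\phi(m+\varsigma\sqrt{v_x}\,\mathcal N)$.

Property (3) says that, on average over frequencies, $\mathcal Lf$ behaves like the transform of its jumps plus, when $\varsigma=1$, independent Gaussian noise.

**Definition 1.** A tuple $z$ is *admissible* if it satisfies (A) and is of one of the following types.

- Type CP or D: there are finitely many jumps and $z_i(t)=\gamma t+\sum_{s\le t}\Delta z_i(s)$ for all $i$, with $\gamma=0$ or $\gamma\ne0$ respectively.
- Type I: (B$_0$) holds, the jump times of each $z_i$ accumulate at $0$, and $z_i^\varepsilon-z_j^\varepsilon\to z_i-z_j$ uniformly as $\varepsilon\downarrow0$, for all $i,j$.
- Type G: (B$_1$) holds and $\tau(z_1)=\tau(z_2)=\tau(z_1-z_2)=0$.

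A *factorization* of $(Y_1,\dots,Y_N)$ is a pair $(b,z)$ such that $b\in\mathbb L^4([0,T])$, $z$ is admissible, and $Y_i=b*z_i$ for all $i$.

**Proposition 1.** *Assume* [H1]–[H3]*. Almost surely, the data have the factorization $(a,(Z_i)_i)$ if $\sigma=0$, and $(\sigma a,(Z_i/\sigma)_i)$ if $\sigma>0$. Its type is that of $Z$.*

Let $t_1\le t_2\le t_3$ be the three smallest of the numbers $\tau(Y_i)$, and put $T^*=T-t_3+t_1$. The next result is deterministic.

**Theorem 1.** *Let $(b,z)$ and $(b',z')$ be two factorizations of the same $(Y_1,\dots,Y_N)$, with $N\ge3$ and $t_3<T$. Then they have the same type. With $L=T-\tau(Y_1)$ in the first two cases below, the following holds.*

1. *Types D and I: for some $c\ne0$, $b=cb'$, and $z'=cz$ on $[0,L)$.*
2. *Type G: for some $c\in\{-1,1\}$, $\Delta z_i'(s)=c\,\Delta z_i(s)$ for all $i$ and all $s<L/3$.*
3. *Type CP: for some $c\ne0$, $b(\tau(b)+t)=c\,b'(\tau(b')+t)$ for a.e. $t\in[0,T-t_3)$, and $\Delta z'_i(s-\tau(b'))=c\,\Delta z_i(s-\tau(b))$ for all $i$ and all $s\in[t_1,T^*)$.*

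The admissible tuples form a Borel subset of the Skorokhod space. Indeed, jumps can be enumerated measurably, and the conditions need only be checked for countably many $\phi$, $u$ and $\varepsilon$. By Section 7(b), we can select a factorization $(b,z)$ as a universally measurable function of the data, without using $a$, $\sigma$ or $\nu$.

If there is no factorization, or if $t_3=T$, we set $\widehat g=0$. Otherwise $\widehat g$ is defined below, according to the type of $z$. By Theorem 1, it does not depend on the selection.

### 3.2. Estimation of $g=a^2$ without a Brownian part

Fix any constant $K>0$. For types D and I, $L=T-\tau(Y_1)$ is observed, and we set
$$\widehat g(t)=b^2(t)\,\frac{\sum_{i=1}^N\sum_{s<L}(\Delta z_i(s))^2}{K+NL}.\tag{4}$$
For type CP, we set
$$\widehat g(t)=b^2(\tau(b)+t-t_1)\mathbf 1_{[t_1,T^*)}(t)\,\frac{\sum_{i=1}^N\sum_{t_3<s<T^*}(\Delta z_i(s-\tau(b)))^2}{K+N(T^*-t_3)_+}.\tag{5}$$
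In both formulas the factor $c$ of Theorem 1 cancels.

### 3.3. Estimation of $g=a^2$ with a Brownian part

For type G, the shape of $b$ is not determined. However, up to a common sign, the jumps of $z_i$ up to time $\delta_0=L/4$ are those of $Z_i/\sigma$. We average the observed responses to these jumps.

Let $w(y)=\operatorname{sgn}(y)\min(y^2,1)$. Let $I_1,I_2,I_3$ be disjoint sets of $n=\lfloor N/3\rfloor$ indices. For $\delta\le\min(\delta_0,T-t)$, put
$$M(t,\delta)=\frac1{n\delta}\sum_{i\in I_1}\sum_{s\le\delta}w(\Delta z_i(s))X_i(s+t).$$
The normalization is estimated with
$$\widehat q=1+\frac1{n\delta_0}\sum_{i\in I_2}\sum_{s\le\delta_0}(\Delta z_i(s))^2,\qquad \widehat k=\frac1n+\frac1{n\delta_0}\sum_{i\in I_3}\sum_{s\le\delta_0}\Delta z_i(s)\,w(\Delta z_i(s)).$$
For $t<T$, let $\delta=\min(\delta_0,T-t)$, $\delta^*=\sqrt{\delta_0\delta}$ and $t^*=t+\delta-\delta^*$. Define
$$\widehat M(t)=M(t,\delta)-M(t^*,\delta)+M(t^*,\delta^*),\qquad \widehat g(t)=\frac{\widehat q}{\widehat k^2}\,\widehat M^2(t)\,\mathbf 1_{n\delta\ge\delta_0}.\tag{6}$$
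The last two terms of $\widehat M(t)$ cancel for $t\le T-\delta_0$. Near $T$, they form a centered correction that reduces the variance when $a$ has some regularity.

## 4. Adaptation and optimality

### 4.1. Risk bounds

The following condition is used only for type G, and only to control the risk near $T$.

**[H4]** For some $\eta>0$, $\omega(a,h)+|a(T-h)-a(T)|=O(h^\eta)$ as $h\downarrow0$.

It holds, for instance, for $a(t)=t^de^{-\alpha t}$ with any $d>-1/4$.

**Theorem 2.** *Assume* [H1]–[H3] *and $N\ge3$.*

1. *If $Z$ is of type D or I, then*
$$\mathbb E\|\widehat g-g\|^2=\frac{K^2+NLk_4}{(K+NL)^2}\,\|g\|^2.\tag{7}$$
2. *If $Z$ is of type CP, then*
$$\mathbb E\|\widehat g-g\|^2\le2\Big(1+\frac{12k_4}K\Big)\frac{\max(K,k_4)}{K+NL}\|g\|^2+40\,\omega^2\Big(g,\frac{6k_4}N\Big).\tag{8}$$
3. *If $Z$ is of type G, then for almost every $t\in[0,T]$,*
$$\mathbb E(\widehat g(t)-g(t))^2\le C\,\frac{1+g^2(t)+g^2(t^*)}{1+N(T-t)},\tag{9}$$
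*where $C$ depends only on $a,\sigma,\nu,T$. Hence $\mathbb E\int_0^{T'}(\widehat g-g)^2=O(1/N)$ for every $T'<T$. If* [H4] *also holds, then $\mathbb E\|\widehat g-g\|^2=O(1/N)$.*

The risk (7) is of smaller order than the remainder term alone in (2). If $a$ is Lipschitz on $[0,T]$, the risk is $O(1/N)$ for all four types. For arbitrary kernels, the comparison with (2) takes the following form.

**Corollary 1.** *Assume* [H1]–[H3]*. There is a constant $C$, depending only on $a,\sigma,\nu,T,K$, such that for all $N\ge3$,*
$$\mathbb E\|\widehat g-g\|^2\le C\inf_{m\text{ odd}}\Big(\|g-g_m\|^2+\frac{m\log N}N\Big).$$
*If $\sigma=0$, the factor $\log N$ can be omitted.*

### 4.2. Lower bounds

Let $\mathcal Z_K$ be the class of drivers satisfying [H1], $\sigma=0$ and $k_4\le K$. Let $\mathcal Z_K^*$ consist of those that are not of type CP. Below, kernels satisfy [H3] and infima are over all estimators.

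**Theorem 3.** *Let $K>0$.*

1. *For every $N\ge3$,*
$$\inf_{\check g}\ \sup_{Z\in\mathcal Z_K^*}\ \sup_{a:\,\tau(a)=0}\frac{\mathbb E\|\check g-g\|^2}{\|g\|^2}=\frac K{K+NT}.$$
2. *Let $0<s\le1$ and $\rho>0$, and let $\mathcal A$ be the set of kernels with $\omega(g,h)\le\rho h^s$ for all $h>0$. Then*
$$\inf_{\check g}\ \sup_{Z\in\mathcal Z_K}\ \sup_{a\in\mathcal A}\mathbb E\|\check g-g\|^2\asymp N^{-\min(1,2s)},$$
*with constants depending only on $s,\rho,K,T$.*
3. *Fix a known driver of type G satisfying* [H1]–[H2]*, and let $0<T'\le T$. Over the kernels $e^{-\theta t}$, $\theta\in[0,1]$, the minimax risk in $\mathbb L^2([0,T'])$ is at least $c/N$ for some $c>0$.*

*The estimator $\widehat g$, built with the same $K$, attains the value in 1 and the rate in 2. It uses neither $s$ nor $\rho$.*

The lower bounds in 1 and 2 use bounded kernels and drivers with a Lévy density and moments of all orders. They therefore also hold in the model of Comte and Genon-Catalot (2021b).

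## 5. Concluding remarks

The error has a different source for each kind of driver. For types D and I, only the scale of $g$ has to be estimated. For type CP, the waiting time for the first jumps also matters. With a Brownian part the shape of $g$ must be estimated too, but the recovered jumps serve as an observed input.

The construction relies on exact continuous observation, and we make no claim for discretely sampled paths. Purely Gaussian drivers are excluded, and our constants for type G are not uniform in the driver. For that type we have not determined the optimal constant, nor whether [H4] can be removed. We also do not know whether two paths suffice in Theorem 1.

## 6. Proofs

### 6.1. Proof of Proposition 1

By the Mecke formula, tuples of distinct jump times have an intensity that is absolutely continuous with respect to Lebesgue measure. Hence they almost surely satisfy no rational linear relation, and (A) holds. This settles types CP and D.

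For type I, jumps accumulate at $0$ because $\nu$ is infinite. The uniform convergence is part of the Lévy–Itô decomposition (Sato, 1999, Theorem 19.2), since the compensators cancel in differences. For type G, the conditions on $\tau$ follow from the positivity of the quadratic variations.

It remains to prove (B$_\varsigma$) for paths of the form $\varsigma W+J$, where $J$ has been divided by $\sigma$ in type G. Let $U$ be a centered square integrable Lévy process and let $x\ge0$. By Itô's formula,
$$\langle|\mathcal LU(x+\mathrm i\xi)|^2\rangle_R=\int_0^Te^{-2xt}d[U]_t+2\int_0^T\!\!\int_0^{t-}e^{-x(s+t)}\frac{\sin R(t-s)}{R(t-s)}dU(s)dU(t).$$
The last term has second moment $O(1/R)$, so it tends to zero almost surely along powers of two. Adding a drift changes $\mathcal LU$ by $O(1/(1+|\xi|))$ and does not affect the limit. Taking $x=0$ gives the first part of (B$_\varsigma$).

Taking $U=J-J^{1/n}$ gives
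$$\lim_R\langle|\mathcal L(J-J^{1/n})(x+\mathrm i\xi)|^2\rangle_R\le\sum_{s\le T}(\Delta J(s))^2\mathbf 1_{|\Delta J(s)|\le1/n}\xrightarrow[n\to\infty]{}0.$$
It suffices to prove (3) for a countable dense family of Lipschitz functions $\phi$. For these, the last display lets us replace $f$ by $\varsigma W+J^{1/n}$, where $W$ and $J$ now denote pairs. This proves (3) when $\varsigma=0$.

Let $\varsigma=1$. Condition on $J$ and put
$$\Theta_R(u)=\big\langle\phi\big(\mathcal L(W+J^{1/n})(x+\mathrm i\xi)\big)e^{-\mathrm iu\xi}\big\rangle_R.$$
By the Cauchy–Schwarz inequality and Plancherel's identity, replacing $W$ by $W+\int_0^\cdot h$ changes $\Theta_R(u)$ by at most $CR^{-1/2}\|h\|$. By Section 7(c), $\Theta_R(u)$ therefore differs from its conditional mean by more than $r$ with probability at most $4e^{-cRr^2}$.

The function $\Theta_R$ is $R\|\phi\|_\infty$-Lipschitz. A union bound over a grid of mesh $R^{-2}$ and the Borel–Cantelli lemma give
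$$\sup_{|u|\le k}|\Theta_R(u)-\mathbb E(\Theta_R(u)\mid J)|\to0\quad\text{a.s.}$$

Finally, $\mathcal LW(x+\mathrm i\xi)$ converges in law to $\sqrt{v_x}\,\mathcal N$ as $|\xi|\to\infty$, because $\int_0^Te^{-2(x+\mathrm i\xi)t}dt\to0$. Thus $\mathbb E\phi(m+\mathcal LW(x+\mathrm i\xi))\to\phi_x(m)$ uniformly in $m$, and (3) follows. □

### 6.2. Proof of Theorem 1

Write $\alpha_i=\Delta z_i$ and $\beta_i=\Delta z_i'$. For countably supported functions, let $\alpha\star\beta(u)=\sum_s\alpha(s)\beta(u-s)$.

**Step 1. Types and cross-relations.** Since $t_3<T$, both $b$ and $b'$ are nonzero. Titchmarsh's theorem (Section 7(a)) gives three mutually exclusive situations:

- for type CP, $\tau(Y_1)\ne\tau(Y_2)$ or both equal $T$;
- for type D, $\tau(Y_1)=\tau(Y_2)<\tau(Y_1-Y_2)$;
- for types I and G, $\tau(Y_1)=\tau(Y_2)=\tau(Y_1-Y_2)<T$.

So the data determine the type, except possibly for the distinction between I and G, which is made in Step 4.

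Outside type CP, $\tau(b)=\tau(b')=T-L$. Moreover,
$$b*(z_i*z_j'-z_j*z_i')=Y_i*z_j'-Y_j*z_i'=b'*(z_i'*z_j'-z_j'*z_i')=0.$$
Titchmarsh's theorem yields
$$z_i*z_j'=z_j*z_i'\quad\text{on }[0,L].\tag{10}$$
For types D and I, it suffices to prove that $z'=cz$ on $[0,L)$ with $c\neq0$. Then $(b-cb')*z_1=0$ on $[0,T]$, and so $b=cb'$.

**Step 2. Type D.** Let $\gamma,\gamma'$ be the drifts. Differentiate (10) twice in the sense of distributions and compare absolutely continuous parts. Their densities are piecewise linear, and comparing the jumps of these densities gives
$$\gamma\beta_j+\gamma'\alpha_i=\gamma\beta_i+\gamma'\alpha_j\quad\text{on }(0,L).$$
Thus $\gamma\beta_i(s)-\gamma'\alpha_i(s)$ does not depend on $i$. By (A), it is nonzero for at most two indices. Since $N\ge3$, it vanishes, and $z'=(\gamma'/\gamma)z$ on $[0,L)$.

**Step 3. Type CP.** Relabel so that $\tau(Y_i)=t_i$ for $i=1,2,3$. Put $b_0=b(\tau(b)+\cdot)$ and $\tilde\alpha_i=\alpha_i(\cdot-\tau(b))$, and define $b_0'$, $\tilde\beta_i$ in the same way from $(b',z')$. Viewing $\tilde\alpha_i$ and $\tilde\beta_i$ as atomic measures, we have
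$$b_0*\tilde\alpha_i=b_0'*\tilde\beta_i\quad\text{a.e. on }[0,T).$$
For $i\le3$, both measures have their first atom at $t_i$. For no $i$ is there an atom before $t_1$.

A finite Neumann series gives a finitely supported $\pi$ on $[0,T-t_1)$ such that $c:=\pi(0)\ne0$ and $\tilde\beta_1=\pi\star\tilde\alpha_1$ on $[0,T)$. Cancelling $\tilde\alpha_1$ gives $b_0=b_0'*\pi$ on $[0,T-t_1)$. Since $\tau(b_0')=0$, it follows that $\tilde\beta_i=\pi\star\tilde\alpha_i$ on $[0,T)$ for all $i$.

Suppose that $\pi$ has an atom in $(0,T-t_3)$, and let $u$ be the smallest one. Then
$$\tilde\beta_i(t_i+u)-c\,\tilde\alpha_i(t_i+u)=\pi(u)\tilde\alpha_i(t_i)\ne0,\qquad i=1,2,3.$$
By rational independence, $\tilde\alpha_i(t_i+u)\ne0$ for at most one $i$, and the same is true of $\tilde\beta_i(t_i+u)$. This is a contradiction. So $\pi$ equals $c$ times the unit mass at $0$ on $[0,T-t_3)$, which proves assertion 3.

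**Step 4. A coupling for types I and G.** Suppose that $z$ satisfies (B$_\varsigma$) and $z'$ satisfies (B$_{\varsigma'}$). Let $\Gamma$ be the countable subgroup of $\mathbb R$ generated by all their jump times. Its dual group is compact and metrizable. Let $\chi$ be a character of $\Gamma$ with the Haar distribution. The variables $\chi(s)$, $s\in\Gamma$, are orthonormal. Along a rationally independent set, they are independent and uniform on the circle.

Fix $i\ne j$ and an integer $x\ge1$, and define in $\mathbb L^2$
$$m=\sum_s(\alpha_i(s),\alpha_j(s))e^{-xs}\chi(s),\qquad m'=\sum_s(\beta_i(s),\beta_j(s))e^{-xs}\chi(s).$$

**Lemma 1.** *There is a random triple $(\chi,\zeta,\zeta')$ such that, given $\chi$, $\zeta$ has the law of $m+\varsigma\sqrt{v_x}\,\mathcal N$ and $\zeta'$ has the law of $m'+\varsigma'\sqrt{v_x}\,\mathcal N$. Moreover, for every $\ell\in(0,L)$,*
$$\mathbb E|\det(\zeta,\zeta')|\le C_\ell e^{-\ell x},\tag{11}$$
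*where $C_\ell$ does not depend on $x$.*

*Proof.* Let $f=(z_i,z_j)$ and $f'=(z_i',z_j')$. Take $\xi$ uniform on $[-R,R]$ and put $\chi_\xi(s)=e^{-\mathrm i\xi s}$. Then $\chi_\xi$ converges in law to $\chi$ as $R\to\infty$.

The vector $\mathcal Lf^{1/n}(x+\mathrm i\xi)$ is a finite partial sum of the series $m$, evaluated at $\chi_\xi$. Hence (3) gives, for $u\in\Gamma$ and $\phi\in C_c(\mathbb C^2)$,
$$\langle\phi(\mathcal Lf(x+\mathrm i\xi))\chi_\xi(u)\rangle_R\to\mathbb E[\phi_x(m)\chi(u)].$$
So $(\chi_\xi,\mathcal Lf(x+\mathrm i\xi))$ converges to the required law of $(\chi,\zeta)$, and the same holds for $f'$. The triples $(\chi_\xi,\mathcal Lf(x+\mathrm i\xi),\mathcal Lf'(x+\mathrm i\xi))$ are therefore tight. Let $(\chi,\zeta,\zeta')$ be a subsequential limit.

The function $F=\det(\mathcal Lf,\mathcal Lf')$ is the Laplace transform of the distribution $dz_i*dz_j'-dz_j*dz_i'$, the paths being stopped at $T$. By (10), this distribution is supported in $[L,2T]$. Choose $\vartheta\in C_c^\infty((\ell,\infty))$ equal to one near $[L,2T]$, and write
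$$e^{-xt}\vartheta(t)=\int h_x(u)e^{-\mathrm iut}du.$$
Three integrations by parts give $|h_x(u)|\le C_\ell e^{-\ell x}(1+|u|)^{-3}$. The powers of $x$ are absorbed because the support of $\vartheta$ stays away from $\ell$. Furthermore,
$$F(x+\mathrm i\xi)=\int h_x(u)F(\mathrm i\xi+\mathrm iu)\,du.$$
The first part of (B) and the Cauchy–Schwarz inequality give $\langle|F(\mathrm i\xi+\mathrm iu)|\rangle_R\le C(1+|u|)$. Thus $\langle|F(x+\mathrm i\xi)|\rangle_R\le C_\ell e^{-\ell x}$ for all $R$, and (11) follows by lower semicontinuity. □

Suppose now that $z$ has type G and $z'$ has type I. Given $\chi$, the variable $\det(\zeta,\zeta')=\det(\zeta,m')$ is complex Gaussian with variance $v_x|m'|^2$. Hence, for every $s$,
$$\mathbb E|\det(\zeta,\zeta')|\ge c\sqrt{v_x}\,\mathbb E|m'|\ge c\sqrt{v_x}\,|\beta_i(s)|e^{-xs}.$$
Choosing a jump time $s<\ell$ of $z'_i$ contradicts (11) as $x\to\infty$. By symmetry, the two types agree.

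**Step 5. Type I.** Here $\zeta=m$ and $\zeta'=m'$. The Fourier coefficient of $\det(m,m')$ at $u\in\Gamma$ is $e^{-xu}(\alpha_i\star\beta_j-\alpha_j\star\beta_i)(u)$. Letting $x\to\infty$ in (11) gives
$$\alpha_i\star\beta_j=\alpha_j\star\beta_i\quad\text{on }(0,L).\tag{12}$$
Restrict $\alpha_i,\beta_i$ to $(0,L)$, and let $A_i,B_i$ be the sets where they are nonzero. All these sets have infimum $0$. Let $V_i$ be the $\mathbb Q$-span of $A_i$. By (A), the sum of the $V_i$ is direct.

*A cancellation rule.* We claim that if $\varrho\in\ell^2(\Gamma\cap(0,L))$ and $\alpha_i\star\varrho=0$ on $(0,L)$, then $\varrho=0$.

Put $F_\varrho(t)=\sum_{s\le t}\varrho(s)\chi(s)$, which converges in $\mathbb L^2(dt\otimes d\chi)$, and define $F_{\alpha_i}$ likewise. For $t\le L$, the Fourier coefficient of $F_{\alpha_i}*F_\varrho(t)$ at $u$ is $(t-u)_+(\alpha_i\star\varrho)(u)=0$. So $F_{\alpha_i}*F_\varrho=0$ on $[0,L]$ almost surely.

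For each $t>0$, $F_{\alpha_i}(t)$ is a nonempty sum of independent variables with atomless laws, so it is almost surely nonzero. By Fubini's theorem, $\tau(F_{\alpha_i})=0$ almost surely. Titchmarsh's theorem gives $F_\varrho=0$ on $[0,L]$, which proves the claim.

*Each $B_i$ lies in a single coset of $V_i$.* Let $i\ne j$, $u\in B_i$ and $u'\in B_j$, with $u+u'<L$. Let $E,E'$ be the cosets of $V_i+V_j$ containing $u,u'$, and write $\beta^E=\beta\mathbf 1_E$. Restricting (12) to $E$ gives $\alpha_i\star\beta_j^E=\alpha_j\star\beta_i^E$ on $(0,L)$, and likewise for $E'$. Consequently,
$$\varrho=\beta_i^E\star\beta_j^{E'}-\beta_j^E\star\beta_i^{E'}$$
satisfies $\alpha_i\star\varrho=0$ on $(0,L)$.

The rearrangements are justified by (A): a number is a sum of two jump times of $z'$ in at most two ways. So the convolution of any two of the $|\beta_k|$ is in $\ell^2$, and the triple sums converge absolutely.

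By the cancellation rule, $\varrho=0$ on $(0,L)$. If $E\ne E'$, however, (A) gives $\varrho(u+u')=\beta_i(u)\beta_j(u')\ne0$. Therefore $u-u'\in V_i+V_j$. Since $u'$ can be taken arbitrarily small, $B_i-B_i\subset V_i+V_j$ for every $j\ne i$. Using two different indices $j$ gives $B_i-B_i\subset V_i$.

*Matching the jumps.* For $i\ne j$, addition is now injective on $A_i\times B_j$, because $V_i\cap V_j=\{0\}$. Let $s\in A_i$ and $u\in B_j$ with $s+u<L$. By (12), there is a unique $(s',u')\in A_j\times B_i$ with $s'+u'=s+u$, and
$$\alpha_i(s)\beta_j(u)=\alpha_j(s')\beta_i(u').\tag{13}$$
The number $\theta=u'-s=u-s'$ belongs to both cosets $B_i+V_i$ and $B_j+V_j$. These meet in at most one point, so $\theta$ does not depend on $(s,u)$. It follows that $A_i+\theta\subset B_i$ and $B_j\subset A_j+\theta$. Taking infima gives $\theta=0$.

As $i,j$ are arbitrary, $A_i=B_i$ for all $i$. Equation (13) becomes $\beta_i(s)/\alpha_i(s)=\beta_j(u)/\alpha_j(u)$ whenever $s+u<L$. Since each $A_i$ accumulates at $0$, all these ratios equal one constant $c\ne0$.

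The uniform convergence in the definition of type I now shows that $h=z_i'-cz_i$ does not depend on $i$ on $[0,L)$. By (10), $(z_1-z_2)*h=0$ there. Since $\tau(z_1-z_2)=0$, we get $h=0$, which proves assertion 1.

**Step 6. Type G.** In this step matrices carry the Frobenius norm. Let $P(\zeta)=\zeta\zeta^*/|\zeta|^2$ be the projection on the line spanned by $\zeta$, and let $P(0)$ be any projection of rank one. We have
$$\|P(\zeta)-P(\zeta')\|=\frac{\sqrt2\,|\det(\zeta,\zeta')|}{|\zeta||\zeta'|}\le\sqrt2,\qquad \mathbb P(|\zeta|\le r)+\mathbb P(|\zeta'|\le r)\le Cx^2r^4.$$
Taking $r=e^{-\ell x/6}$ and using (11) gives
$$\mathbb E\|P(\zeta)-P(\zeta')\|\le C_\ell x^2e^{-2\ell x/3}.\tag{14}$$

We next average out the Gaussian noise. Put $y=|m|^2/v_x$, and let $\mathsf p$ be a Poisson variable with mean $y$. Given $\chi$, a unitary change of coordinates makes $m=(|m|,0)$. Then $|\zeta_1|^2/v_x$ and $|\zeta_2|^2/v_x$ are independent gamma variables with shapes $1+\mathsf p$ and $1$. The first diagonal entry of $P(\zeta)$ thus has mean $\mathbb E\frac{1+\mathsf p}{2+\mathsf p}$, and the off-diagonal entries are centered. Hence
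$$\mathbb E(P(\zeta)\mid\chi)-\tfrac12I=\psi(y)\big(P(m)-\tfrac12I\big),\qquad\psi(y)=\mathbb E\frac{\mathsf p}{\mathsf p+2}.$$
Here $\psi(0)=0$, and Jensen's inequality gives
$$\psi'(y)=\mathbb E\frac2{(\mathsf p+2)(\mathsf p+3)}\ge\frac2{(y+3)^2}.$$

Let $H(m)=mm^*-\frac12|m|^2I=v_xy\,(P(m)-\frac12I)$. The matrices $P(m)-\frac12I$ all have the same norm. For unit vectors $e,e'$, we have $\|re-r'e'\|^2=(r-r')^2+rr'\|e-e'\|^2$. On the event $\{|m|,|m'|\le x\}$, both arguments of $\psi$ are at most $Cx^3$, so the bound on $\psi'$ yields
$$\|H(m)-H(m')\|\le Cx^6\,\big\|\mathbb E(P(\zeta)-P(\zeta')\mid\chi)\big\|.$$
By (A) and Hoeffding's inequality, $|m|$ and $|m'|$ have Gaussian tails, uniformly in $x$. The complementary event therefore contributes $O(e^{-cx^2})$ to the mean of the left-hand side. Together with (14), this gives, for every $r<L/3$,
$$\mathbb E\|H(m)-H(m')\|=O(e^{-2rx})\qquad(x\to\infty).\tag{15}$$

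Put $D=\alpha_i^2-\alpha_j^2-\beta_i^2+\beta_j^2\in\ell^1$. Taking the mean of the first diagonal entry in (15) gives $\sum_sD(s)e^{-2xs}=O(e^{-2rx})$. These sums are the Taylor coefficients at $0$ of
$$q\mapsto\sum_s\frac{D(s)}{1-qe^{-2s}},\qquad q\in\mathbb C\setminus[1,\infty).$$
This function therefore extends holomorphically to $|q|<e^{2L/3}$. For $0<s_0<L/3$, multiply it by $1-qe^{-2s_0}$ and let $q\to e^{2s_0}$ vertically. Dominated convergence gives $D(s_0)=0$.

Thus $\alpha_i^2-\alpha_j^2=\beta_i^2-\beta_j^2$ on $(0,L/3)$. Since components do not jump together, taking positive parts gives $\alpha_i^2=\beta_i^2$ there.

It remains to compare signs. Let $s\ne s'$ be jump times of $(z_i,z_j)$ in $(0,L/3)$. They are also jump times of $(z'_i,z'_j)$. By (A), the Fourier coefficients of $H(m)$ and $H(m')$ at $s-s'$ come from this pair alone. Each equals the same nonzero matrix, multiplied by $e^{-x(s+s')}$ and by the product of the two corresponding jumps. Since $s+s'<2L/3$, (15) forces the two products to agree. As $i,j$ are arbitrary, all signs $\beta_i(s)/\alpha_i(s)$ on $(0,L/3)$ coincide. This proves assertion 2. □

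### 6.3. Proof of Theorem 2

We apply Theorem 1 to the selected factorization and to that of Proposition 1.

**Types D and I.** Formula (4) becomes $\widehat g=gQ/(K+NL)$, where $Q=\sum_i\sum_{s<L}(\Delta Z_i(s))^2$. Since $\mathbb EQ=NL$ and $\operatorname{Var}Q=NLk_4$, (7) follows.

**Type CP.** Let $S_1<S_2<S_3$ be the three smallest of the first jump times of the $Z_i$ on $[0,\infty)$. Put
$$\Lambda=(L-2S_3+S_1)_+,\qquad Q=\sum_i\sum_{S_3<s<S_3+\Lambda}(\Delta Z_i(s))^2.$$
If $S_3<L$, then $t_k=\tau(a)+S_k$, and (5) becomes
$$\widehat g(t)=g(t-S_1)\mathbf 1_{t<T-S_3+S_1}\,\frac Q{K+N\Lambda}.$$
If $S_3\ge L$, then $\widehat g=0$ and $\Lambda=Q=0$. Since $\|g\mathbf 1_{[T-h,T]}\|\le\omega(g,h)$, in both cases
$$\|\widehat g-g\|^2\le2\|g\|^2\Big(\frac Q{K+N\Lambda}-1\Big)^2+8\,\omega^2(g,S_3).$$
By the strong Markov property at $S_3$, the squared bracket has conditional mean
$$\frac{K^2+N\Lambda k_4}{(K+N\Lambda)^2}\le\frac{\max(K,k_4)}{K+N\Lambda}\le\frac{\max(K,k_4)}{K+NL}\Big(1+\frac{2NS_3}K\Big).$$

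Let $\lambda=\nu(\mathbb R)$. The Cauchy–Schwarz inequality gives $\lambda k_4\ge1$. The variable $S_3$ is a sum of independent exponential variables with rates $N\lambda$, $(N-1)\lambda$ and $(N-2)\lambda$. With $h=6k_4/N$, it follows that $\mathbb ES_3\le h$ and $\mathbb ES_3^2\le2h^2$.

Finally, $\omega(g,S_3)\le(1+S_3/h)\,\omega(g,h)$, so $\mathbb E\omega^2(g,S_3)\le5\omega^2(g,h)$. This proves (8).

**Type G.** A common sign does not affect (6), so we may take $\Delta z_i=\Delta Z_i/\sigma$ on $[0,\delta_0]$. For one path and $\delta\le\delta_0$, write
$$w_s=w(\Delta Z(s)/\sigma),\qquad S=\sum_{s\le\delta}|w_s|,\qquad \mathcal I(f)=\int_0^Tf\,dZ.$$
The variable $S$ has moments of all orders, and $\int|w(x/\sigma)|(1+x^4)\nu(dx)<\infty$.

We first check that, for $p\in\{2,4\}$ and $j\in\{0,1,2,3\}$,
$$\mathbb E[(1+S)^j|\mathcal I(f)|^p]\le C\int_0^T|f|^p.\tag{16}$$
For $j=0$, use $\mathbb E\mathcal I(f)^2=\|f\|^2$ and $\mathbb E\mathcal I(f)^4=3\|f\|^4+k_4\int f^4$. Adding a jump $x$ at time $s$ increases $S$ by at most one and adds $xf(s)$ to $\mathcal I(f)$. The Mecke formula therefore gives
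$$\mathbb E[S(1+S)^j|\mathcal I(f)|^p]\le\int_0^\delta\!\!\int|w(x/\sigma)|\,\mathbb E[(2+S)^j|\mathcal I(f)+xf(s)|^p]\,\nu(dx)ds,$$
and (16) follows by induction on $j$.

Take for $X$ the derivative of $a*Z$, and let $t$ be a Lebesgue point of $a$ with $t+\delta\le T$. Adding a jump $x$ at time $s$ then adds $xa(t)$ to $X(s+t)$. Put $U(t)=\sum_{s\le\delta}w_sX(s+t)$. Since $X$ is centered, the Mecke formula gives
$$\mathbb EU(t)=\delta\mu\,a(t),\qquad\mu=\int x\,w(x/\sigma)\,\nu(dx)>0.$$
By Hölder's inequality, $|U(t)|^p\le S^{p-1}\sum_{s\le\delta}|w_s||X(s+t)|^p$. The Mecke formula and (16) yield
$$\mathbb E|U(t)|^p\le C\delta\,(1+|a(t)|^p).\tag{17}$$
The difference $X(s+t)-X(s+t^*)$ has the form $\mathcal I(f)$ with $\|f\|\le\omega(a,\delta^*)$. The same argument gives
$$\mathbb E(U(t)-U(t^*))^2\le C\delta\big(\omega^2(a,\delta^*)+|a(t)-a(t^*)|^2\big).\tag{18}$$

From now on, $\delta=\min(\delta_0,T-t)$. Put $e(t)=\widehat M(t)-\mu a(t)$ and $\bar g(t)=1+g(t)+g(t^*)$. Then $e(t)$ is centered, and it is a sum of three centered averages of independent variables. If $n\delta\ge\delta_0$, (17) gives
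$$\mathbb Ee^2(t)\le\frac{C\bar g(t)}{n\delta},\qquad\mathbb Ee^4(t)\le\frac{C\bar g^2(t)}{(n\delta)^2}.\tag{19}$$
Grouping the first two terms of $\widehat M$ and using (18), we also have
$$\mathbb Ee^2(t)\le C\,\frac{\omega^2(a,\delta^*)+|a(t)-a(t^*)|^2}{n\delta}+\frac{C\bar g(t)}{n\delta^*}.\tag{20}$$

We turn to the normalization. The variable $\widehat q$ has mean $\sigma^{-2}$ by [H1], and variance $O(1/n)$. The variable $\widehat k-1/n$ is an average of nonnegative i.i.d. variables with mean $\mu/\sigma$ and finite variance. By Chernoff's bound, $\mathbb P(\widehat k<\mu/(2\sigma))\le e^{-cn}$. Since $\widehat k\ge1/n$ and $\widehat k$ is independent of $\widehat q$,
$$\mathbb E\big(\widehat q/\widehat k^2-\mu^{-2}\big)^2\le C/n.$$
This ratio is independent of $\widehat M$, and $\widehat M^2-\mu^2g=2\mu ae+e^2$. Hence, for $n\delta\ge\delta_0$,
$$\mathbb E(\widehat g(t)-g(t))^2\le C\big(g(t)\,\mathbb Ee^2(t)+\mathbb Ee^4(t)+g^2(t)/n\big).\tag{21}$$
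Together with (19), this proves (9) when $n\delta\ge\delta_0$. When $n\delta<\delta_0$, the squared error is $g^2(t)$ and $N(T-t)$ is bounded, so (9) holds again.

The map $t\mapsto t^*$ is an increasing bijection of $[0,T)$ with derivative at least $1/2$. Thus
$$\int_0^Tf(t^*)dt\le2\int_0^Tf(t)dt\qquad(f\ge0).\tag{22}$$
In particular, $t$ and $t^*$ are both Lebesgue points of $a$ for almost every $t$. Integrating (9) gives the bound on $[0,T']$.

Finally, assume [H4]. Then $\bar g$ is bounded on a fixed neighbourhood of $T$. On that neighbourhood, for $\delta\ge\delta_0/n$, (19)–(21) bound the mean squared error by
$$\frac Cn\big(\delta^{\eta-1}+\delta^{-1/2}+1\big)+\frac C{(n\delta)^2}.$$
The integral of this expression over $\delta_0/n\le\delta\le\delta_0$ is $O(1/n)$. The remaining interval has length $\delta_0/n$ and also contributes $O(1/n)$. □

### 6.4. Proof of Corollary 1

For types D and I, the result follows from (7). For the other types, we use $\|g_m\|_\infty^2\le m\|g\|^2/T$ and $\|g_m'\|\le\pi m\|g\|/T$. With $r=mh/T$, these give
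$$\omega^2(g_m,h)\le\min(4,\pi^2r^2+2r)\|g\|^2\le9r\|g\|^2.$$
Hence $\omega^2(g,h)\le8\|g-g_m\|^2+18\,mh\|g\|^2/T$. Inserting this in (8) settles type CP.

For type G, insert $g^2\le2(g-g_m)^2+2m\|g\|^2/T$ in (9) and use (22). The risk is then at most $C\|g-g_m\|^2+Cm\log(1+NT)/N$. □

### 6.5. Proof of Theorem 3

**Assertion 1.** The upper bound is (7) with $L=T$ and $k_4\le K$.

For the lower bound, take
$$\nu(dx)=\frac{e^{-x^2/K}}{K|x|}\,dx.$$
Then $\int x^2\nu(dx)=1$, $k_4=K$ and $\nu(\mathbb R)=\infty$. The driver is symmetric and of finite variation, so it is the sum of its jumps.

Fix a bounded kernel $a_0$ with $\tau(a_0)=0$, put $g_0=a_0^2$, and consider $a=\sqrt\theta\,a_0$ for $\theta>0$. The squared jumps of each $\sqrt\theta Z_i$ have intensity $e^{-u/(K\theta)}(Ku)^{-1}du\,dt$. Their total $S$, over all $i$ and over $[0,T]$, is gamma distributed with shape $r=NT/K$ and scale $K\theta$.

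By Section 7(e), and since the jumps have independent symmetric signs, $\bar Z=(\sqrt{\theta/S}\,Z_i)_i$ is independent of $S$, and its law does not depend on $\theta$. The data $Y_i=\sqrt S\,a_0*\bar Z_i$ are a function of $(S,\bar Z)$.

Given an estimator $\check g$, let $\check\theta g_0$ be its projection on the line spanned by $g_0$. Its relative loss is at least $(\check\theta/\theta-1)^2$. Give $1/\theta$ a gamma prior with shape $\varepsilon$. Given $(S,\bar Z)$, the posterior is gamma with shape $r+\varepsilon$. The posterior risk is therefore at least
$$1-\frac{\mathbb E(\theta^{-1}\mid S)^2}{\mathbb E(\theta^{-2}\mid S)}=\frac1{r+\varepsilon+1}.$$
Letting $\varepsilon\downarrow0$ gives $K/(K+NT)$.

**Assertion 2.** Since $g$ is supported in $[T-L,T]$, we have $\|g\|\le\omega(g,L)\le\rho L^s$. Also, $L^{2s}/(K+NL)\le CN^{-\min(1,2s)}$ for $0<L\le T$. The upper bound now follows from (7) and (8).

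For the lower bound, fix a smooth nonzero $g_0\ge0$, compactly supported in $(0,T)$, with $\omega(g_0,h)\le\rho h^s/2$ for all $h$. In the gamma model above, take $a_0=\sqrt{g_0}$ and compare $\theta=1-N^{-1/2}$ with the value $1$. The Kullback–Leibler divergence is at most $r(\theta-1-\log\theta)=O(1)$. Section 7(f) gives the lower bound $c/N$.

Next, take a compound Poisson driver with rate $\lambda=3/K$ and centered Gaussian jumps of variance $1/\lambda$. It belongs to $\mathcal Z_K$. Let $\varphi\ge0$ be smooth, nonzero and supported in $[0,1]$, with $\omega(\varphi,u)\le\min(1,u)$ for all $u$. With $h=T/N$, set
$$g_1(t)=g_0(t)+\tfrac\rho2\,h^{s-1/2}\varphi((T-t)/h).$$
Both $\sqrt{g_0}$ and $\sqrt{g_1}$ belong to $\mathcal A$, and they agree on $[0,T-h]$.

With probability $e^{-\lambda T}$, no driver jumps before time $h$. On this event the two kernels produce the same data. The sum of the two risks is thus at least $e^{-\lambda T}\|g_1-g_0\|^2/2\ge cN^{-2s}$.

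**Assertion 3.** For $a(t)=e^{-\theta t}$, we have $dX=-\theta X\,dt+\sigma\,dW+dJ$. Apply Girsanov's theorem conditionally on the jump parts. The divergence of the law of the data at $0$ from their law at $\theta$ is at most
$$\frac{N\theta^2}{2\sigma^2}\int_0^T\mathbb EZ^2(t)\,dt=\frac{N\theta^2T^2}{4\sigma^2}.$$
Take $\theta=N^{-1/2}$. Then $\int_0^{T'}(1-e^{-2\theta t})^2dt\ge c/N$, and Section 7(f) concludes the proof. □

## 7. Appendix

The proofs use the following standard results.

**(a) Convolution theorem** (Titchmarsh, 1926). For $f,h\in\mathbb L^1([0,T])$, real or complex, $\tau(f*h)=\min(T,\tau(f)+\tau(h))$.

**(b) Jankov–von Neumann selection** (Kechris, 1995, Theorem 18.1). A Borel map from a Borel subset of a Polish space into a Polish space has an analytic range, and it has a universally measurable right inverse on that range.

**(c) Gaussian concentration** (Bogachev, 1998, Section 4.5). Let $\Phi$ be a real measurable function of a Brownian motion in $\mathbb R^d$ on $[0,T]$. Suppose that $|\Phi(f+\int_0^\cdot h)-\Phi(f)|\le c\|h\|$ for all paths $f$ and all $h\in\mathbb L^2$. Then $\mathbb P(|\Phi-\mathbb E\Phi|>r)\le2e^{-r^2/(2c^2)}$.

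**(d) Mecke formula** (Last and Penrose, 2017, Chapter 4). Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $\Lambda$. For measurable $F\ge0$,
$$\mathbb E\sum_{u\in\Pi}F(u,\Pi)=\int\mathbb EF(u,\Pi+\delta_u)\,\Lambda(du).$$
The formula extends to integrable $F$ and, by iteration, to sums over tuples of distinct points.

**(e) Gamma processes** (Kingman, 1993, Chapter 9). On a bounded interval, a gamma process divided by its terminal value is independent of that value. Its law does not depend on the scale parameter.

**(f) Two-point bound** (Tsybakov, 2009, Theorem 2.2). Suppose that two laws have Kullback–Leibler divergence at most $C$, and that their parameters are at distance at least $2r$. Then every estimator has quadratic risk at least $r^2e^{-C}/4$ under one of them.
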